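\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_{\mathrm n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\gh}{\hat{\boldsymbol{g}}}
\newcommand{\bv}{\boldsymbol{v}}

\title{A Short Proof of the Convergence Bound for\\
Drone-Orchestrated Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence of collaborative learning when
wireless devices train on noisy sensor data and a drone averages the
updates that reach it. For this system, Boloursaz Mashhadi,
Mahdavimoghadam, Tafazolli, and Saad bounded the expected optimality
gap by a recursion with a factor $\Phi_t$, a packet error term $J_t$,
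and a sensor noise term $K_t$. Here the recursion is derived, with the
same constants, by expanding a single square. The noise is not
linearized, and no separate packet error estimate is needed. The proof
covers $\Phi_t\le1$, which includes every use of the recursion in the
original work, and applies the gradient growth assumption to the noisy
samples on which the devices train. Examples show that the statement is
false without either qualification. For $\Phi_t>1$, the same proof gives
a corrected factor.
\end{abstract}

\section{Introduction}
Federated learning allows wireless devices to train a common model while
their data stay local \cite{FedAvg}. When the aggregator is a drone, its
position determines which updates are likely to be lost. Planning its
flight therefore calls for a bound on the training loss in terms of the
packet error rates and the quality of each device's data.

Such bounds descend from the analysis of inexact gradient descent. In
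\cite{FS}, Friedlander and Schmidt bound the error made by averaging only
a subset of the sample gradients. The authors in \cite{Joint} treat the
case in which packet errors select this subset, with noise-free data.
Sensor noise is added in \cite[Theorem~1]{Drone}, the result considered
here. More recently, a bound of the same form as that of \cite{Joint} is
derived for random-walk training in \cite{FedRW}. Sensor noise is studied
over error-free links in \cite{Sensing}. In \cite{Lin}, gradient noise
and lost updates are treated together, but for an aggregation rule with
no random denominator. We know of no proof of \cite[Theorem~1]{Drone}
besides the original one.

That proof expands each sample gradient to first order in the noise,
splits the aggregation error into a packet part and a noise part, and
estimates each in turn. It leaves three steps unjustified. The expansion
is used as an inequality between vectors. The noise part is divided by
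the total number of samples, although the drone divides by the number
received. Finally, a lower bound on the gradient norm is multiplied by a
coefficient whose sign is not checked.

Our main contribution is a shorter argument that avoids these gaps.
Specifically:
\begin{itemize}
\item We obtain the recursion of \cite{Drone}, with its exact constants,
from the one-line identity \eqref{eq:identity} and the standard descent
estimates. The identity handles the packet errors, the sensor noise, and
the random denominator at once.
\item We show that the statement printed in \cite{Drone} needs two
qualifications. The factor $\Phi_t$ must be at most one, as \cite{Drone}
assumes whenever it applies the theorem, and the gradient growth
assumption must refer to the noisy samples. We give counterexamples to
the unqualified statement, and a valid factor for $\Phi_t>1$.
\end{itemize}

Section~\ref{sec:model} describes the system, and
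Section~\ref{sec:analysis} states the theorem. The counterexamples are in
Section~\ref{sec:examples}, and conclusions follow in
Section~\ref{sec:conclusions}. The Appendix contains the whole proof.

\textbf{Notations:} Vectors are in boldface, with Euclidean inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbol $\nabla$
denotes the gradient in the model parameters, and
$\nabla^2_{\w\x}f$ is the Jacobian of $\nabla f$ in the input. The
variance $\Var$ of a random vector is its mean squared distance from its
mean.

\section{System Model}\label{sec:model}
There are $N$ devices. Device $i$ has $D_i$ samples with features
$\x_{im}\in\mathbb{R}^M$ and labels $y_{im}$, and $D=\sum_iD_i$. Its
sensors report $\x_{im}+\n_{im}$, where the vectors
$\n_{im}\sim\mathcal{N}(0,\sigma_i^2\boldsymbol{I})$ are independent. For
a sample loss $f$, the training loss of a model $\w$ is
\begin{equation}\label{eq:loss}
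\frac1D\sum_{i=1}^N\sum_{m=1}^{D_i}f(\w,\x_{im}+\n_{im},y_{im}).
\end{equation}
The noise is treated in two ways in \cite{Drone}, and one proof will
cover both.
\begin{itemize}
\item \emph{Stored noise.} The noise is drawn once, before training, and
the global loss $F(\w)$ is \eqref{eq:loss}. This is the system model of
\cite{Drone}.
\item \emph{Fresh noise.} The noise is redrawn in each round,
independently of the past. The global loss $F(\w)$ is the expectation of
\eqref{eq:loss}, taken to be finite and differentiable under the
expectation sign. If $\nabla f$ is affine in the input, $F$ is the
noise-free loss up to a constant. The appendix of \cite{Drone} in effect
computes in this affine case, since it linearizes in the noise and treats
the noise as independent of the current model.
\end{itemize}
We write $\En$ for the expectation over the noise drawn in the current
round. With stored noise none is drawn, so $\En$ has no effect.

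In round $t$, device $i$ computes
$\g_{im}=\nabla f(\w_t,\x_{im}+\n_{im},y_{im})$ and transmits
$\w_t-\frac{\lambda}{D_i}\sum_m\g_{im}$. The flag $C_{i,t}$ is $0$ if this
packet is lost, which has probability $e_{i,t}$, and is $1$ otherwise.
The flags of a round are jointly independent of the past and of the
sensor noise. The planned trajectory fixes the numbers $e_{i,t}$, and we
allow any values in $[0,1]$. Averaging the received models with weights
$D_i$, the drone obtains
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t-\lambda\gh,\qquad
\gh=\frac{\sum_{i,m}C_{i,t}\,\g_{im}}{\sum_iC_{i,t}D_i}.
\end{equation}
If nothing arrives, the drone keeps $\w_t$, i.e., $\gh=\boldsymbol{0}$.

\section{Convergence Analysis}\label{sec:analysis}
We number the assumptions as in \cite{Drone}.

\medskip\noindent I) The gradient $\nabla F$ is $L$-Lipschitz.

\medskip\noindent II) The loss $F$ is $\mu$-strongly convex, with
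$\mu>0$. Its minimizer is denoted by $\w^*$.

\medskip\noindent III) The loss $F$ has continuous second derivatives.
We will not use this.

\medskip\noindent IV) The matrix $\nabla^2_{\w\x}f(\w_t,\x,y_{im})$ has
operator norm at most $\sqrt\eta$ for every input $\x$.

\medskip\noindent V) The sample gradients satisfy
$\En\|\g_{im}\|^2\le c_1+c_2\|\nabla F(\w_t)\|^2$, where $c_1,c_2>0$.

\medskip
In \cite{Drone}, IV and V are written with the input $\x_{im}$. For IV
this makes no difference in the two settings used there: IV is not needed
with stored noise, and in the affine case the matrix does not depend on
$\x$. For V it matters that the input is the one on which the device
trains, as Section~\ref{sec:noise} shows.

\begin{theorem}\label{thm:main}
Assume I, II, IV, and V, with stored or fresh noise, and let
$\lambda=1/L$. Put $\Delta_t=F(\w_t)-F(\w^*)$ and
\begin{align*}
s_t&=\frac{4c_2}{D}\sum_{i=1}^ND_ie_{i,t},&
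\Phi_t&=1-\frac{\mu}{L}+\frac{\mu}{L}s_t,\\
J_t&=\frac{2c_1}{LD}\sum_{i=1}^ND_ie_{i,t},&
K_t&=\frac{\eta M}{2LD^2}\sum_{i=1}^ND_i(1-e_{i,t})\sigma_i^2.
\end{align*}
If $\Phi_t\le1$, or equivalently $s_t\le1$, then
\begin{equation}\label{eq:main}
\E\Delta_{t+1}\le\Phi_t\,\E\Delta_t+J_t+K_t.
\end{equation}
If $\Phi_t>1$, then \eqref{eq:main} holds with $s_t$ in place of
$\Phi_t$. With stored noise, IV and $K_t$ may be omitted.
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Inequality \eqref{eq:main} is that of \cite[Theorem~1]{Drone}, with the
same $\Phi_t$, $J_t$, and $K_t$. Suppose that $\Phi_t\le1$ in every round.
Since $\mu\le L$, these factors are nonnegative, and induction gives
\[
\E\Delta_T\le\E\Delta_0\prod_{t=0}^{T-1}\Phi_t
+\sum_{t=0}^{T-1}(J_t+K_t)\prod_{\tau=t+1}^{T-1}\Phi_\tau .
\]
Up to the numbering of rounds, the sum is the asymptotic trajectory loss
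that \cite{Drone} minimizes for moving devices. With constant error rates
and $\Phi<1$, it tends to $(J+K)/(1-\Phi)$, the objective used there for
stationary devices. Both optimization problems carry the constraint
$\Phi_t<1$, so Theorem~\ref{thm:main} covers all their feasible points.

In comparison with earlier proofs, the change lies in the estimate of
$\gh-\g$, where $\g=\nabla F(\w_t)$. Let $p$ be the fraction of the data
received. For noise-free samples, \cite[Eq.~(3.1)]{FS} writes this error
as $(p\gh-\g)+(1-p)\gh$ and applies the triangle inequality. That estimate
already suffices for stored noise, where the result is in substance that
of \cite{Joint}. In \cite{Drone}, the same estimate is carried out after
linearization and is followed by a second one for the noise. We instead
compare $\gh$ with $p\gh$ while the noise is still inside, and expand the
square. The vector $p\gh$ has the fixed denominator $D$, so its variance
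gives $K_t$, and the other terms add up to exactly the packet error
contribution. The descent estimates that finish the proof are standard,
and we derive them as in \cite[Lemma~2.1 and Sec.~3.1]{FS}.

\section{Examples and Analysis}\label{sec:examples}
The following examples explain the form of Theorem~\ref{thm:main} and
play no part in its proof. They all concern round $t=0$, and we write
$e_i=e_{i,0}$. Error rates of $0$ and $1$ are used for convenience. With
independent flags, both sides of \eqref{eq:main} are continuous in the
rates, so the violations persist for nearby rates in $(0,1)$.

\subsection{Large packet error rates}
Let $f(\w,\x,y)=yQ(\w)$, where $Q(u,v)=(u^2+\mu v^2)/2$ and $0<\mu<L=1$.
The input is irrelevant, so we take $\eta=0$. Device~1 has one sample and
$e_1=0$, and device~2 has the other $D-1$ samples. The labels will have
mean one, so that $F=Q$. Start from $\w_0=(1,0)$, where $\Delta_0=1/2$.
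If both packets arrive, then $\w_1=\boldsymbol{0}$. Otherwise
$\w_1=(1-y_{11},0)$. Hence
\[
\E\Delta_1=e_2(1-y_{11})^2\Delta_0.
\]

First take $D=4$, with label $4$ at device~1 and labels $0$ at device~2.
Let $e_2=1/2$, $\mu=1/23$, $c_1=1$, and $c_2=16$. Assumptions I--V hold
for all models and inputs, and every sample loss is convex. We have
$\Phi_0=2$ and $J_0=3/4$, so \eqref{eq:main} would read $9/4\le7/4$.

The threshold $\Phi_t=1$ cannot be raised. Take $\kappa=D/(D-2)$, with
label $-\kappa$ at device~1 and labels $\kappa$ at device~2, and let
$c_1=1/D$ and $c_2=\kappa^2$. As $D\to\infty$,
\[
\E\Delta_1/\Delta_0\to4e_2,\qquad s_0\to4e_2,\qquad
\Phi_0\to1+\mu(4e_2-1),\qquad J_0\to0.
\]
Thus, for every $e_2>1/4$, \eqref{eq:main} fails when $D$ is large. The
corrected factor $s_0$ is attained in the limit.

\subsection{Noisy versus noise-free samples}\label{sec:noise}
Suppose that V is imposed only on the noise-free gradients
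$\nabla f(\w_t,\x_{im},y_{im})$. Take the scalar loss $f=(w-x)^2/2$, so
that $L=\mu=\eta=M=1$. Two devices each have one sample $x=0$, and
$w_0=0$, $e_1=0$, $c_1=1$. In both of the following cases $\Phi_0=1/2$,
yet \eqref{eq:main} fails.
\begin{itemize}
\item \emph{Stored noise.} Let $\sigma_1^2=0$, $\sigma_2^2=32$, $e_2=1$,
and $c_2=1/4$. The model stays at $0$, where the noise-free gradients
vanish. Since $\Delta_0=\Delta_1=n_{21}^2/8$, $J_0=1$, and $K_0=0$,
\eqref{eq:main} would read $4\le3$.
\item \emph{Fresh noise.} Let $\sigma_1^2=32$, $\sigma_2^2=0$,
$e_2=1/4$, and $c_2=1$. Both noise-free gradients equal
$\nabla F(w)=w$. The next model is $n_{11}$ with probability $1/4$ and
$n_{11}/2$ otherwise. Since $\Delta_0=0$, $J_0=1/4$, and $K_0=4$,
\eqref{eq:main} would read $7\le17/4$.
\end{itemize}
A noise-free bound can still be used in the affine case with fresh noise.
There the noise-free gradient is the mean of $\g_{im}$, so by
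\eqref{eq:variance} assumption V holds with $c_1$ replaced by
$c_1+\eta M\max_i\sigma_i^2$.

Finally, outside the affine case, $F$ cannot in general be replaced by
the noise-free loss. Take one device with $e_1=0$, $\sigma_1=1$, and $D$
samples $x=0$, and let $f=(w-1+\cos x)^2/2$. For the noise-free loss
$w^2/2$, the assumptions hold at all inputs with $L=\mu=\eta=1$, $c_1=8$,
and $c_2=2$. The next model has mean $1-\exp(-1/2)$, so the left side of
\eqref{eq:main} is at least $(1-\exp(-1/2))^2/2$ for every $D$. The right
side is $1/(2D)$.

\section{Conclusions}\label{sec:conclusions}
We have derived the convergence recursion of \cite{Drone} from one
algebraic identity, with unchanged constants and without linearizing the
sensor noise. With the growth assumption placed on the noisy samples, the
recursion holds throughout the range used for drone placement and
trajectory design. It can fail for $\Phi_t>1$, where the same proof
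supplies a valid factor.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the past, including any stored noise, and on the flags
$C_{i,t}$. Means and variances then refer to $\En$. Put
\[
\g=\nabla F(\w_t),\qquad G=\sqrt{c_1+c_2\|\g\|^2},\qquad
p=\frac1D\sum_iC_{i,t}D_i,\qquad q=1-p.
\]
The vectors $\g_{im}$ are independent, and the definitions of $F$ and
$\gh$ give
\begin{equation}\label{eq:averages}
\g=\frac1D\sum_{i,m}\En\g_{im},\qquad
p\gh=\frac1D\sum_{i,m}C_{i,t}\,\g_{im}.
\end{equation}
By V and Jensen's inequality, $\En\|\gh\|^2\le G^2$, and the vectors
$\En\g_{im}$, $\En\gh$, and $\g$ have norm at most $G$. With stored noise,
$\Var\g_{im}=0$. With fresh noise, IV makes $\nabla f$
$\sqrt\eta$-Lipschitz in the input, so
\begin{equation}\label{eq:variance}
\Var\g_{im}\le\En\|\g_{im}-\nabla f(\w_t,\x_{im},y_{im})\|^2
\le\eta\,\En\|\n_{im}\|^2=\eta M\sigma_i^2.
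\end{equation}

Since $p+q=1$, expanding both sides verifies the identity
\begin{equation}\label{eq:identity}
\|\gh-\g\|^2=\|p\gh-\g\|^2+(1-p^2)\|\gh\|^2-2q\langle\gh,\g\rangle.
\end{equation}
By \eqref{eq:averages}, the vector $p\gh-\g$ has mean
$-\frac1D\sum_{i,m}(1-C_{i,t})\En\g_{im}$, of norm at most $qG$. Therefore
\begin{equation}\label{eq:error}
\En\|\gh-\g\|^2\le\Var(p\gh)+(q^2+1-p^2+2q)G^2
=\frac1{D^2}\sum_{i,m}C_{i,t}\Var\g_{im}+4qG^2.
\end{equation}

By I and II, every vector $\bv$ satisfies
\begin{equation}\label{eq:sandwich}
\langle\g,\bv\rangle+\frac\mu2\|\bv\|^2\le F(\w_t+\bv)-F(\w_t)
\le\langle\g,\bv\rangle+\frac L2\|\bv\|^2.
\end{equation}
The choice $\bv=-\gh/L$ gives
$2L(\Delta_{t+1}-\Delta_t)\le\|\gh-\g\|^2-\|\g\|^2$. Take $\En$, insert
\eqref{eq:error} and \eqref{eq:variance}, and average over the flags,
using $\E C_{i,t}=1-e_{i,t}$ and $\E q=\frac1D\sum_iD_ie_{i,t}$. This
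yields
\[
\E[\Delta_{t+1}\mid\text{past}]
\le\Delta_t-\frac{1-s_t}{2L}\|\g\|^2+J_t+K_t,
\]
where $K_t$ is absent with stored noise. Minimizing each member of
\eqref{eq:sandwich} over $\bv$ gives
$2\mu\Delta_t\le\|\g\|^2\le2L\Delta_t$. If $s_t\le1$, the lower bound
shows that the first two terms on the right total at most
$\Phi_t\Delta_t$. If $s_t>1$, the upper bound shows that they total at
most $s_t\Delta_t$. Taking expectations completes the proof.
\end{proof}

\end{document}
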